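\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
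\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}

\title[Spurious Local Equilibria in Simulated Mixed-Logit Markets]{Spurious Local Equilibria in Simulated Mixed-Logit Markets: Sub-Market Limits and a Sharp Tail Threshold for Independent Product Tastes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the set of all solutions of the Bertrand first-order conditions when Mixed Logit demand for $J$ products, with utility linear in price, is simulated with independent draws. Suppose there is an outside good, the price coefficient is common, and product tastes are i.i.d.\ with a hazard rate satisfying $xh(x)\to\infty$ and $h(x)\log x\to\kappa\in[0,\infty]$. Suppose also that the stationary prices of every sub-market are nondegenerate. Then the simulated solution set is close to the true one with probability tending to $\prod_{n\ge1}(1-e^{-2\kappa n})^J$. When $\kappa=0$, as for lognormal tastes, it converges instead to the union of the solution sets of all $2^J$ sub-markets. For each sub-market solution there is then a finite simulated solution that inherits its second-order conditions and its linear stability under the Morrow--Skerlos iteration. We also construct spurious solutions in the Boyd--Mellman model with lognormal coefficients, again under nondegeneracy. With normal coefficients, an independent constant or lognormal price coefficient, and an outside good, we rule them out.
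\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Counterfactual studies of differentiated product markets rest on computed Bertrand-Nash prices. Under Mixed Logit demand the choice probabilities are integrals. The equations actually solved are therefore those of a \emph{simulator}, a market populated by $S$ sampled individuals. A standard solver is the $\bz$-markup iteration of \citet{MS10,MS11}; see \citet{CG20}.

One motivation for the $\bz$-markup equation is that it removes false solutions. \citet[Sections 3.2 and 5.1]{MS10} point out that a product priced out of the market satisfies its first-order condition trivially. An equilibrium of any of the $2^J$ \emph{sub-markets} obtained by deleting products therefore solves the raw first-order conditions. When reservation prices are finite it also solves the natural variational inequality. Under their boundedness assumptions the markup equations are coercive and have no such solutions at infinity. Morrow and Skerlos also note that every method they consider relies on a Law of Large Numbers for stationary prices, which they do not prove (their Section 3.5.1).

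This article asks a question that joins these two observations: \emph{can simulation bring the sub-market equilibria back?} It can. A product priced for a few extreme draws is effectively absent for everyone else. Its price is nevertheless finite, and it can be a strict local maximizer of simulated profit. Table \ref{TAB:Summary} lists our results. They allow any ownership structure and assume independent draws and utility linear in price.

\begin{table}[ht]
\caption{Summary of results. The stationary points involved are assumed nondegenerate, and an outside good is required except in the last row.}
\label{TAB:Summary}
\begin{small}
\begin{tabular}{lll}
Heterogeneity & Simulated stationary set & Result\\ \hline
I.i.d.\ tastes, $\kappa=\infty$ & tends to the true set & Thm.\ \ref{THM:Main}\\
I.i.d.\ tastes, $0<\kappa<\infty$ & tends to a random union of sub-market sets & Thm.\ \ref{THM:Main}\\
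I.i.d.\ tastes, $\kappa=0$ & tends to the union of all $2^J$ sub-market sets & Thm.\ \ref{THM:Main}\\
Normal coefficients & tends to the true set & Thm.\ \ref{THM:Normal}\\
Lognormal coefficients & reproduces sub-markets lacking one ``exposed'' product & Thm.\ \ref{THM:Lognormal}\\ \hline
\end{tabular}
\end{small}
\end{table}

The main result concerns a common price coefficient and i.i.d.\ product tastes whose hazard rate satisfies $xh(x)\to\infty$ and $h(x)\log x\to\kappa$. In the limit each product can be deleted in this way, independently of the others, with probability
\begin{equation}
\label{EQ:q}
q(\kappa)=1-\prod_{n=1}^\infty\big(1-e^{-2\kappa n}\big).
\end{equation}
The Law of Large Numbers for the set of stationary prices thus holds in this model exactly when $\kappa=\infty$. The critical tails are $\exp(-\kappa x/\log x)$, so finiteness of all moments is not enough. Second-order checks are no safeguard, because a strict local equilibrium of a sub-market reappears as a strict local equilibrium of the simulator.

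Consistency theorems for sample average approximation \citep{SDR09}, including those for Nash games \citep{XZ13}, identify the finite accumulation points of sampled solutions. They do not describe solutions that leave every compact set, which are our subject. \citet{AAF13} obtain uniqueness for single-product firms and finitely many segments by bounding shares in every segment, and extreme draws violate such bounds. The closest precedent we know for the mechanism is due to \citet{Reeds85}, who showed that outlying observations give the Cauchy location likelihood an asymptotically Poisson number of false maxima. The infinite product in Eqn.\ (\ref{EQ:q}) is the known limit law of the largest exponential spacing \citep{Devroye84}. What is new here is the reduction of a multi-firm pricing problem to these spacings, the resulting threshold, and the identification of the limit with sub-market solutions.

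Section \ref{SEC:Framework} sets out the framework. Section \ref{SEC:Trap} gives a deterministic condition under which extreme draws reproduce a sub-market solution. Section \ref{SEC:IID} proves the threshold theorem, Section \ref{SEC:RC} treats random coefficients on characteristics, and Section \ref{SEC:Practice} discusses the scope of the results.

\section{A Framework for Simulated Markets}
\label{SEC:Framework}

This section defines the sets whose convergence we study and records two standard facts about sampling.

\subsection{Notation}
The logistic function is $\ell(x)=1/(1+e^{-x})$. It satisfies
\begin{equation}
\label{EQ:Logistic}
\ell(x)\le 2\ell'(x)+1_{\{x>0\}}\qquad\text{and}\qquad \ell'(x)\ge e^{-|x|}/4 .
\end{equation}
$\Phi$ is the standard normal distribution function, and $x^+=\max\{x,0\}$. Unsubscripted $c$ and $C$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to one as $S\to\infty$. The symbols $O_p$ and $o_p$ have their usual meanings.

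\subsection{Markets, Sub-Markets, and Simulators}
The products $\cJ=\{1,\dots,J\}$ are partitioned among firms, and $\cJ_{f(j)}$ is the portfolio containing $j$. Unit costs $c_j\ge0$ are constant, and we work with the markups $m_j=p_j-c_j$. An individual is a pair $(\alpha,\mathbf v)\in(0,\infty)\times\R^J$ drawn from a distribution $\mu$ with $\E\alpha^2<\infty$. Her systematic utility is $u_j=v_j-\alpha m_j$, where $v_j$ includes the term $-\alpha c_j$. Unless stated otherwise there is an outside good, with $u_0=m_0=0$. Her Logit choice probabilities are $P_j=e^{u_j}/\sum_ie^{u_i}$.

Put $t_j=\alpha m_j$. The derivative with respect to $m_j$ of the profit that firm $f(j)$ earns from this individual is
\begin{equation}
\label{EQ:g}
g_j=P_j\Big(1-t_j+\sum_{i\in\cJ_{f(j)}}P_it_i\Big).
\end{equation}
The combined gradient $\F$ and the $\bz$-markup function of \citet{MS10} are
\begin{equation}
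\label{EQ:zeta}
F_j(\m)=\E g_j,\qquad \zeta_j(\m)=m_j+\frac{F_j(\m)}{|\lambda_j(\m)|},\qquad\text{where}\quad \lambda_j(\m)=-\E[\alpha P_j].
\end{equation}
The zeros of $\F$, which are the fixed points of $\bz$, are called (simultaneously) \emph{stationary}. A stationary point is \emph{nondegenerate} if the Jacobian $D\F$ is nonsingular there. It is a \emph{strict local equilibrium} if each firm's profit Hessian in its own prices is negative definite. It is \emph{attracting} if $D\bz$ has spectral radius below one, so that the iteration $\m\leftarrow\bz(\m)$ converges to it locally.

The \emph{simulator} replaces $\E$ by the average over the first $S$ terms of an i.i.d.\ sequence drawn from $\mu$. The \emph{sub-market} $\cA\subset\cJ$ deletes the products in $\cG=\cJ\setminus\cA$. Superscripts $S$ and $\cA$ mark the corresponding quantities, and a subscript $s$ refers to draw $s$.

\begin{lemma}
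\label{LEM:Positive}
Stationary markups are positive in every market, sub-market, and simulator. If there is an outside good, every simulator has a stationary point.
\end{lemma}
\begin{proof}
If $m_k\le0$ is the smallest markup, Eqn.\ (\ref{EQ:g}) gives $g_k\ge P_k>0$. If $\m\ge\mathbf 0$ and $m_k$ is the largest markup, then $g_k\le P_k(1-t_kP_0)$, and $P_0$ is at least its value at $\m=\mathbf 0$. For large $M$, therefore, $F_k^S$ is positive on the face $m_k=0$ of $[0,M]^J$ and negative on the opposite face. The Poincar\'e--Miranda theorem gives a zero.
\end{proof}

Let $\cZ_S$ be the set of stationary points of the simulator; all of them are finite. Representing deleted products by infinite markups, put
\[
\cZ(\cG)=\big\{\m\in[0,\infty]^J:\ m_k=\infty\text{ exactly for }k\in\cG,\quad \F^{\cA}(\m_\cA)=\mathbf 0\big\}.
\]
Thus $\cZ=\cZ(\emptyset)$ is the true stationary set. The set $\cZ(\cJ)$ is a single point, which has the three properties above vacuously. We give $[0,\infty]^J$ the compact metric $d(\m,\m')=\max_j|e^{-m_j}-e^{-m_j'}|$, and write $d_H$ for the Hausdorff distance.

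If $\cG\ne\emptyset$, no point of $\cZ(\cG)$ is an equilibrium of the full market. Indeed, offering $k\in\cG$ at a markup $M$ above all markups in $\cA$ changes its owner's profit from each individual from $\pi$ to $(1-P_k)\pi+P_kM>\pi$.

\begin{definition}
Let $\m^*\in\cZ(\cG)$. The simulators \emph{shadow} $\m^*$ on events $\cO_S$ if, for each $\varepsilon>0$, the probability that $\cO_S$ occurs and no $\m\in\cZ_S$ has all of the following properties tends to zero.
\begin{itemize}
\item[(S1)] $d(\m,\m^*)\le\varepsilon$.
\item[(S2)] The eigenvalues of $(D\bz^S)(\m)$ can be matched, within $\varepsilon$, to those of $(D\bz^\cA)(\m_\cA^*)$ together with $|\cG|$ zeros.
\item[(S3)] If $\m_\cA^*$ is a strict local equilibrium of the sub-market, then $\m$ is a strict local equilibrium of the simulator.
\end{itemize}
When no events are named, $\cO_S$ is the sure event.
\end{definition}

\subsection{Two Facts About Sampling}
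The first fact is the uniform Law of Large Numbers for continuous functions with an integrable envelope \citep{Jennrich69}. On compact sets of markups, $g_j$, its gradient, and $\alpha P_j$ are bounded by $C(1+\alpha)^2$. Hence:
\begin{itemize}
\item[(F1)] Almost surely, for every $\cA$, $\F^{\cA,S}\to\F^\cA$ in $C^1$ and $\lambda_j^{\cA,S}\to\lambda_j^\cA$ uniformly, on compact sets.
\end{itemize}
Second, the order statistics of $S$ independent uniform variables $U_s$ are distributed as $(\Gamma_n/\Gamma_{S+1})_{n\le S}$, where the $\Gamma_n$ are partial sums of standard exponential variables. Since $\Gamma_n/n\to1$ almost surely, we have:
\begin{itemize}
\item[(F2)] For each $\varepsilon>0$ there are $C$ and $n_0$ such that the following holds for large $S$ with probability at least $1-\varepsilon$. For all $u\in(0,1]$ the count $n(u)=\#\{s:U_s<u\}$ is at most $CSu$, and $|n(u)/(Su)-1|\le\varepsilon$ whenever $\max\{n(u),Su\}\ge n_0$.
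\end{itemize}

\section{Stationary Prices Supported by Extreme Draws}
\label{SEC:Trap}

This section shows how a few isolated draws turn a sub-market solution into a finite solution of the simulator. We begin with an informal calculation.

\begin{example}
With one product and $\alpha=1$, $SF^S(m)=\sum_s[\ell(v_s-m)-m\ell'(v_s-m)]$. Suppose $m$ is the midpoint of a long gap, of length $L$, below the $n$ largest valuations. These $n$ draws contribute about $n$ through the first term. The two draws bordering the gap contribute about $-2me^{-L/2}$ through the second. Profit should therefore rise again inside the gap when $L$ exceeds roughly $2\log m$.
\end{example}

Fix a nondegenerate $\m^*\in\cZ(\cG)$, and let $\cB$ be the closed unit ball about $\m_\cA^*$. In this section the outside good may be absent, provided $\cA\ne\emptyset$.

For each $k\in\cG$ choose a set $\cC_k$ of $n_k\ge1$ draws, the intended buyers of $k$, and a \emph{marginal} draw $s_k\in\cC_k$. We require these sets to be disjoint, and all their members to have the same price coefficient $a$. (If $\cG=\emptyset$, take $a=1$.) Let $\iota_k(\m_\cA)=\log\sum_{i\notin\cG}e^{u_{is_k}}$, the sum including the outside good if there is one. Set
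\[
W_k=v_{ks_k}-\iota_k(\m_\cA^*),\qquad y_k=am_k-W_k+\log(W_k/n_k).
\]
We look for a stationary point in $\cR=\{\m:\m_\cA\in\cB,\ |y_k|\le1\text{ for }k\in\cG\}$. Departures from the intended purchases are measured by
\[
\Delta=\sup_{\m\in\cR}\sum_{k\in\cG}\Big(\sum_{s\notin\cC_k}w_sP_{ks}+\sum_{s\in\cC_k\setminus\{s_k\}}w_s(1-P_{ks})\Big),
\qquad w_s=(1+\alpha_s\|\m\|_\infty)\Big(1+\frac{\alpha_s}{a}\Big).
\]

\begin{proposition}
\label{PROP:Trap}
Consider a deterministic sequence of samples with $S\to\infty$, along which the convergence in {\rm(F1)} holds on $\cB$. Suppose that $a$, $n_k$, and $W_k/W_{k'}$ are bounded above, and that $aS\to\infty$, $W_k\to\infty$, and $\Delta\to0$. Then for each $\varepsilon>0$ there is eventually a point of $\cZ_S$ satisfying {\rm(S1)--(S3)} and $|\sum_sP_{ks}-n_k|\le\varepsilon$ for all $k\in\cG$.
\end{proposition}

\begin{proof}
It suffices to prove that every subsequence has a further subsequence along which the claim holds. The functions $\chi_k=\iota_k(\cdot)-\iota_k(\m_\cA^*)$ have bounded first and second derivatives, because $a$ is bounded. We may thus assume that they converge in $C^1(\cB)$ and that the $n_k$ are constant.

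We use the coordinates $(\m_\cA,\mathbf y)$ on $\cR$. All estimates in the next two steps apply to values and to first derivatives in these coordinates. For draw $s$ the derivatives of $\mathbf t$ are $O(\alpha_s/a)$, and $\partial P_i/\partial t_j=P_i(P_j-1_{\{i=j\}})$. It follows that a product of choice probabilities containing the factor $P_{is}$, multiplied by at most one coordinate of $\mathbf t$, is $O(w_sP_{is})$.

\emph{Products $k\in\cG$.} If $s\notin\cC_k$, then $g_{ks}=O(w_sP_{ks})$. For the other draws rewrite Eqn.\ (\ref{EQ:g}) as
\begin{equation}
\label{EQ:Captive}
g_k=1-\sum_{i\ne k}P_i\big(1+P_kt_k-P_kt_i1_{\{i\in\cJ_{f(k)}\}}\big),
\end{equation}
where $i$ runs over all other alternatives. This gives $g_{ks}=1+O(w_s(1-P_{ks}))$ for $s\in\cC_k\setminus\{s_k\}$.

For the marginal draw, the terms of Eqn.\ (\ref{EQ:Captive}) with $i\in\cG$ are $O(\Delta)$, since $s_k\notin\cC_i$. By the definition of $y_k$,
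\begin{equation}
\label{EQ:Marginal}
\sum_{i\notin\cG}P_{is_k}=P_{ks_k}\frac{n_k}{W_k}e^{y_k+\chi_k}.
\end{equation}
In particular $P_{ks_k}\to1$. For this draw $t_k/W_k\to1$, and $t_i$ is bounded for $i\in\cA$. Hence $g_{ks_k}=1-n_ke^{y_k+\chi_k}+o(1)$. Summing over draws,
\begin{equation}
\label{EQ:GhostRow}
SF_k^S=n_k\big(1-e^{y_k+\chi_k(\m_\cA)}\big)+o(1).
\end{equation}

\emph{Products $l\in\cA$.} We have $P_i=(1-\sum_{k\in\cG}P_k)P_i^\cA$ for $i\in\cA$. Every term of $g_l-g_l^\cA$ therefore contains some $P_k$ with $k\in\cG$, and the draws outside $\bigcup_k\cC_k$ contribute $O(\Delta)$ in total to this difference. For $s\in\cC_k$ we have $g^\cA_{ls}=O(1)$ and $g_{ls}=O(w_s(1-P_{ks}))=O(1)$. For the marginal draw the last bound uses Eqn.\ (\ref{EQ:Marginal}) and $w_{s_k}=O(W_k)$. Thus
\begin{equation}
\label{EQ:BulkRow}
F_l^S=F_l^{\cA,S}+O(1/S)=F_l^\cA+o(1).
\end{equation}

\emph{Existence.} By Eqns.\ (\ref{EQ:GhostRow}) and (\ref{EQ:BulkRow}), the map $(\F^S_\cA,S\F^S_\cG)$ converges in $C^1$. The limit vanishes at $(\m_\cA^*,\mathbf 0)$, where its Jacobian is the nonsingular matrix
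\begin{equation}
\label{EQ:Jacobian}
\begin{bmatrix}(D\F^\cA)(\m^*_\cA)&\mathbf 0\\ \ast&-\operatorname{diag}(n_k)\end{bmatrix}.
\end{equation}
A nondegenerate zero persists under $C^1$-small perturbations. The simulators therefore have stationary points tending to $(\m_\cA^*,\mathbf 0)$, with Jacobians tending to (\ref{EQ:Jacobian}). At these points $m_k\to\infty$ and $\sum_sP_{ks}\to n_k$ for $k\in\cG$. This proves (S1) and the claim about purchases.

\emph{Stability.} The same estimates give $\lambda_l^S-\lambda_l^\cA\to0$ for $l\in\cA$, and $S|\lambda_k^S|/a\to n_k$ for $k\in\cG$. By Eqn.\ (\ref{EQ:zeta}), one step of the iteration adds $F_l^S/|\lambda_l^S|$ to $m_l$ and $SF_k^S/(S|\lambda_k^S|/a)$ to $y_k$. Derivatives of the denominators do not contribute at a stationary point. The Jacobian of the iteration therefore tends to a block triangular matrix with diagonal blocks $(D\bz^\cA)(\m_\cA^*)$ and $\mathbf 0$. This proves (S2).

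\emph{Second-order conditions.} The derivative of firm $f(k)$'s profit with respect to $y_k$ is $SF_k^S/(aS)$. Take any firm's Hessian in its own coordinates, and multiply the rows and columns belonging to $\mathbf y$ by $\sqrt{aS}$. By (\ref{EQ:Jacobian}), the diagonal blocks tend to the firm's sub-market Hessian and to $-\operatorname{diag}(n_k)$, with $k$ ranging over its products in $\cG$. The off-diagonal blocks are $O((aS)^{-1/2})$. This proves (S3).
\end{proof}

Because the sequence of samples is arbitrary, the conclusion is uniform. Given $\varepsilon$ and bounds on $a$, $n_k$, and $W_k/W_{k'}$, it holds for every sample in which $\Delta$, $1/(aS)$, $1/W_k$, and the error in (F1) are small enough. To prove shadowing, it therefore suffices to verify the hypotheses in probability. Taking $\cG=\emptyset$ shows that nondegenerate points of $\cZ$ are always shadowed.

\section{Independent Product Tastes}
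\label{SEC:IID}

This section determines the limit of $\cZ_S$ when tastes are independent across products. The common price coefficient is set to one by the choice of currency.

\begin{assumption}
\label{ASS:IID}
There is an outside good, $\alpha=1$, and $v_j=\delta_j+\xi_j$ for constants $\delta_j$ and i.i.d.\ variables $\xi_j$. The function $Q(x)=\Prob(\xi_j>x)$ is continuous and positive, and is continuously differentiable for large $x$. The hazard rate $h=-Q'/Q$ satisfies
\[
xh(x)\to\infty\qquad\text{and}\qquad h(x)\log x\to\kappa\in[0,\infty]\qquad\text{as }x\to\infty.
\]
\end{assumption}

This assumption is in force throughout the section. Its first limit implies that $\xi_j^+$ has moments of all orders.

\begin{example}
Normal, logistic, and gamma tastes have $\kappa=\infty$. Lognormal tastes, and Weibull tastes with shape parameter below one, have $\kappa=0$. The tails $Q(x)=\exp(-\kappa x/\log x)$ give the intermediate values.
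\end{example}

\subsection{Gaps Between the Largest Tastes}
Define $b=b_S$ by $Q(b)=1/S$. Let $X_{k,1}>\dots>X_{k,S}$ be the sampled values of $\xi_k$, and let $L_{k,n}=X_{k,n}-X_{k,n+1}$. The products that the simulator can delete will turn out to be those in
\[
\cH_S=\big\{k\in\cJ:\ L_{k,n}>2\log b\ \text{ for some }n\le\sqrt S\big\}.
\]

\begin{lemma}
\label{LEM:Gaps}
Fix a product $k$.
\begin{itemize}
\item[(i)] For fixed $n$, $X_{k,n}/b\to1$ in probability. If $\kappa<\infty$, then also $L_{k,n}\to\infty$ in probability.
\item[(ii)] $\Prob(k\in\cH_S)\to q(\kappa)$, where $q(0)=1$ and $q(\infty)=0$.
\item[(iii)] Given $\varepsilon>0$, for every sufficiently large $n_0$ there is $\gamma\in(0,1/2]$ such that the following holds for large $S$ with probability at least $1-\varepsilon$. The gap $\max_{n<n_0}L_{k,n}$ is at least $(2+2\gamma)\log b$ if $k\in\cH_S$, and at most $(2-2\gamma)\log b$ otherwise.
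\end{itemize}
\end{lemma}

\begin{proof}
Let $R=-\log Q$. The $R(X_{k,n})$ are exponential order statistics. Hence $R(X_{k,n})-\log S=O_p(1)$ for fixed $n$, and the variables $E_n=n(R(X_{k,n})-R(X_{k,n+1}))$ are i.i.d.\ standard exponential \citep{Renyi53}. Since $xh(x)\to\infty$, we have $R((1\pm\varepsilon)b)-\log S\to\pm\infty$. Thus $X_{k,n}/b\to1$.

By the mean value theorem, $L_{k,n}=E_n/(nh(x_n))$ for some $x_n\in[X_{k,n+1},X_{k,n}]$. Consequently
\begin{equation}
\label{EQ:GapLimit}
\big(L_{k,n}/\log b\big)_{n<n_0}\ \longrightarrow\ \big(E_n/(\kappa n)\big)_{n<n_0}
\end{equation}
in distribution on $[0,\infty]^{n_0-1}$. This completes (i), and proves (ii) and (iii) for $\kappa=0$.

Let $\kappa>0$ and $\kappa_1=\min\{\kappa,1\}/2$. With high probability $h(x_n)\log b\ge\kappa_1$ for all $n\le\sqrt S$, since the smallest of these $x_n$ tends to infinity and the largest is at most $2b$. A gap above $2\log b$ then requires $E_n>2\kappa_1n$. The indices $n\ge n_0$ thus affect membership in $\cH_S$ with probability at most $\sum_{n\ge n_0}e^{-2\kappa_1n}+o(1)$. Claims (ii) and (iii) now follow from Eqn.\ (\ref{EQ:GapLimit}), whose limiting coordinates have no atom at $2$.
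\end{proof}

\subsection{Products Without a Large Gap}
We first bound a product's profit derivative by an expression free of all other prices.

\begin{lemma}
\label{LEM:Marks}
Fix $k$, and put $\psi=1+\sum_{l\ne k}(1+v_l^+)$ and $\rho=(1+\sum_{l\ne k}e^{v_l})^{-2}$. For all $\m\ge\mathbf 0$, in every sub-market containing $k$,
\begin{equation}
\label{EQ:Marks}
g_k\le\psi\,\ell(v_k-m_k)-m_k\,\rho\,\ell'(v_k-m_k).
\end{equation}
Moreover, every $\cZ(\cG)$ is nonempty and compact.
\end{lemma}

\begin{proof}
Eqn.\ (\ref{EQ:g}) gives $g_k\le P_k(1+\sum_{l\ne k}m_lP_l)-m_kP_kP_0$. We have $P_k\le\ell(u_k)$ and $m_lP_l\le m_l\ell(v_l-m_l)\le1+v_l^+$. Also $\sum_ie^{u_i}\le(1+e^{u_k})\rho^{-1/2}$, so that $P_kP_0\ge\rho\,\ell'(u_k)$. This proves Eqn.\ (\ref{EQ:Marks}).

Put $x=m_k-\delta_k$. The pair $(\psi,\rho)$ is independent of $\xi_k$, so Eqn.\ (\ref{EQ:Logistic}) yields
\[
F_k^\cA\le \E\psi\,\big(2\E\ell'(\xi_k-x)+Q(x)\big)-m_k\,\E\rho\ \E\ell'(\xi_k-x).
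\]
Now $\E\ell'(\xi_k-x)\ge\ell'(1)Q(x)\int_{x-1}^xh$, and $x\int_{x-1}^xh\to\infty$. Hence $F_k^\cA<0$ for all large $m_k$, whatever the other markups. The stationary set is therefore bounded, and it is nonempty by the argument of Lemma \ref{LEM:Positive}.
\end{proof}

\begin{lemma}
\label{LEM:NoGap}
For each $k$ and $\varepsilon>0$ there is $M$ such that the following holds for large $S$ with probability at least $1-\varepsilon$: if $k\notin\cH_S$, then $m_k\le M$ for every $\m\in\cZ_S$.
\end{lemma}

\begin{proof}
By Lemma \ref{LEM:Gaps}(ii) we may assume $\kappa>0$. Order the draws by decreasing $\xi_k$, and write $X_n=X_{k,n}$ and $N(x)=\#\{n:X_n>x\}$. In this order the pairs $(\psi_n,\rho_n)$ are still i.i.d., positive, and integrable.

For large $x$ we have $Q(x-\frac12\log x)\ge e^{\kappa_1/2}Q(x)$, with $\kappa_1$ as above. Put $\omega=e^{\kappa_1/4}>1$. We can choose $n_0$, and then $\gamma$, $c$, and $C$, so that for large $S$ all of the following hold with probability at least $1-\varepsilon$:
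\begin{itemize}
\item[(a)] $\sum_{i\le n}\psi_i\le C\sum_{i\le n}\rho_i$ for all $n\le S$;
\item[(b)] $\sum_{n<i\le\omega n}\rho_i\ge cn$ for $n_0\le n\le S/\omega$, and $\rho_i\ge c$ for $i\le n_0$;
\item[(c)] $N(x-\frac12\log x)\ge\omega N(x)$ whenever $x\ge C$ and $N(x)\ge n_0$;
\item[(d)] $X_{n_0}\ge b/2$, and the conclusion of Lemma \ref{LEM:Gaps}(iii) holds.
\end{itemize}
Here (a) and (b) follow from the strong Law of Large Numbers, (c) from (F2), and (d) from Lemma \ref{LEM:Gaps}.

Let $x=m_k-\delta_k$ and $V(x)=\sum_n\rho_n\ell'(X_n-x)>0$. Since $\ell(X_n-x)$ decreases in $n$, summation by parts, (a), and Eqn.\ (\ref{EQ:Logistic}) give
\[
\sum_n\psi_n\ell(X_n-x)\le C\sum_n\rho_n\ell(X_n-x)\le C\big(2V(x)+N(x)\big).
\]
By Eqn.\ (\ref{EQ:Marks}), $SF_k^S\le C(2V(x)+N(x))-m_kV(x)$. This is negative for all $m_k$ beyond some constant $M$, provided that
\begin{equation}
\label{EQ:Count}
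N(x)\le C'x^{1-\gamma}V(x)\qquad\text{for all }x\ge C'
\end{equation}
with $C'$ independent of $S$. We verify Eqn.\ (\ref{EQ:Count}) when $k\notin\cH_S$. It is trivial if $N(x)=0$.

If $1\le N(x)<n_0$, then by (d) $x$ is at least $b/2$ and lies in a gap of length at most $(2-2\gamma)\log b$. One of the first $n_0$ draws is thus within $(1-\gamma)\log b$ of $x$. Hence $V(x)\ge c(2x)^{\gamma-1}/4$.

If $N(x)\ge n_0$, then by (c) the draws with rank in $(N(x),\omega N(x)]$ lie within $\frac12\log x$ of $x$. By (b), $V(x)\ge cN(x)x^{-1/2}/4$. Since $\gamma\le1/2$, Eqn.\ (\ref{EQ:Count}) holds in both cases.
\end{proof}

\subsection{Products With a Large Gap}

\begin{lemma}
\label{LEM:Gap}
Let $\kappa<\infty$, and let $\m^*\in\cZ(\cG)$ be nondegenerate. Fix $\gamma>0$ and positive integers $n_k$ for $k\in\cG$. The simulators shadow $\m^*$ on the event that $L_{k,n_k}\ge(2+2\gamma)\log b$ for all $k\in\cG$. The shadowing points can be taken to satisfy $|\sum_sP_{ks}-n_k|\le\varepsilon$.
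\end{lemma}

\begin{proof}
Let $\cC_k$ consist of the $n_k$ draws with the largest $\xi_k$, and let $s_k$ be the draw of rank $n_k$. By independence across products these sets are disjoint with high probability, and the other tastes of their members are $O_p(1)$. Hence $W_k=X_{k,n_k}+O_p(1)=b(1+o_p(1))$. Uniformly on $\cR$,
\[
m_k=X_{k,n_k}-\log b+O_p(1)\qquad\text{and}\qquad w_s=O_p(b).
\]
Since $a=1$, the only hypothesis of Proposition \ref{PROP:Trap} left to check is $\Delta=o_p(1)$.

A draw of rank $n<n_k$ has $1-P_{ks}=O_p(e^{m_k-X_{k,n}})$. Its contribution to $\Delta$ is $O_p(e^{-L_{k,n}})$, which tends to zero by Lemma \ref{LEM:Gaps}(i).

For the draws outside $\cC_k$ we use $P_{ks}\le e^{u_{ks}}$. Their total contribution is
\[
O_p\big(b^2e^{-L_{k,n_k}}\big)\sum_{n>n_k}e^{X_{k,n}-X_{k,n_k+1}} .
\]
On the given event the first factor is $O_p(b^{-2\gamma})$. Because $\kappa<\infty$, we have $h\le1/2$ on some interval $[x_0,\infty)$. Therefore
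\[
e^{z-x}\le\Big(\frac{Q(x)}{Q(x_0)Q(z)}\Big)^2\qquad\text{whenever }x\ge\max\{z,x_0\}.
\]
The $Q(X_{k,n})$ are uniform order statistics. The sum is thus stochastically bounded by $C\sum_{n\ge1}(\Gamma_{n_k+1}/\Gamma_n)^2$, which is finite almost surely.
\end{proof}

\subsection{The Limit of the Stationary Set}

\begin{theorem}
\label{THM:Main}
Suppose Assumption \ref{ASS:IID} holds and every point of every $\cZ(\cG)$ is nondegenerate.
\begin{itemize}
\item[(i)] The events $\{k\in\cH_S\}$, $k\in\cJ$, are independent, and each has probability tending to $q(\kappa)$.
\item[(ii)] The simulators shadow each point of $\cZ(\cG)$ on the event $\{\cG\subset\cH_S\}$.
\item[(iii)] $d_H\big(\cZ_S,\ \bigcup_{\cG\subset\cH_S}\cZ(\cG)\big)\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
Membership of $k$ in $\cH_S$ depends only on the draws of $\xi_k$, so (i) follows from Lemma \ref{LEM:Gaps}(ii).

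Claim (ii) has already been noted for $\cG=\emptyset$, and is vacuous if $\cG\ne\emptyset$ and $\kappa=\infty$. In the remaining cases Lemma \ref{LEM:Gaps}(iii) covers $\{\cG\subset\cH_S\}$, up to arbitrarily small probability, by finitely many events of the kind in Lemma \ref{LEM:Gap}.

Each $\cZ(\cG)$ is compact and consists of isolated points, so it is finite. Thus (ii) gives one half of (iii). For the other half we first show that, almost surely, every subsequential limit $\m^*$ of points of $\cZ_S$ lies in $\cZ(\cG)$, where $\cG=\{k:m_k^*=\infty\}$. Along such a subsequence the markups in $\cA$ are bounded, and those in $\cG$ eventually exceed any integer $M$. For $l\in\cA$ we then have
\[
|g_l-g_l^\cA|\le C\sum_{k\in\cG}(1+m_k)P_k\le C\sum_{k\in\cG}\ \sup_{m\ge M}(1+m)\ell(v_k-m).
\]
Each supremum is at most $2+v_k^+$ and decreases to zero as $M\to\infty$. The strong Law of Large Numbers and dominated convergence give $F_l^S-F_l^{\cA,S}\to0$ along the subsequence. By (F1), $\F^\cA(\m_\cA^*)=\mathbf 0$.

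Now fix $M$ and $\cH\subset\cJ$. By compactness, the points of $\cZ_S$ with $m_k\le M$ for all $k\notin\cH$ approach $\bigcup_{\cG\subset\cH}\cZ(\cG)$ uniformly, almost surely. By Lemma \ref{LEM:NoGap}, with probability arbitrarily close to one every point of $\cZ_S$ is of this form with $\cH=\cH_S$. There are finitely many sets $\cH$, so (iii) follows.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{THM:Main}, for every sufficiently small $\varepsilon>0$,
\[
\lim_{S\to\infty}\Prob\big(d_H(\cZ_S,\cZ)\le\varepsilon\big)=\prod_{n=1}^\infty\big(1-e^{-2\kappa n}\big)^J .
\]
If $\kappa=0$, then $\cZ_S$ converges in probability to $\bigcup_{\cG\subset\cJ}\cZ(\cG)$, and the number of attracting strict local equilibria of the simulator tends to infinity in probability.
\end{corollary}

\begin{proof}
For $\cG\ne\emptyset$, the set $\cZ(\cG)$ is nonempty and at positive distance from $\cZ$, by Lemma \ref{LEM:Marks}. The probability in question therefore differs from $\Prob(\cH_S=\emptyset)$ by $o(1)$. If $\kappa=0$, then $\cH_S=\cJ$ with high probability. Finally, apply Lemma \ref{LEM:Gap} with $\cG=\cJ$ and all $n_k=n$. When $\kappa=0$ its event has high probability for each fixed $n$, by Eqn.\ (\ref{EQ:GapLimit}), and different values of $n$ give different points.
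\end{proof}

\section{Random Coefficients on Characteristics}
\label{SEC:RC}

This section treats two specifications from empirical work, in which tastes are correlated across products and the price coefficient may be random. In both,
\begin{equation}
\label{EQ:RC}
u_j=\delta_j+\bb^\top\x_j-\alpha p_j,\qquad \alpha=\bar\alpha e^{-\sigma\nu},
\end{equation}
where $\x_j\in\R^K$, $\bar\alpha>0$, and $\nu$ is a standard normal variable independent of $\bb$. The outside good has $\x_0=\mathbf 0$ and $\delta_0=p_0=0$.

\subsection{Lognormal Coefficients}
The next assumption covers the model of \citet{BM80}, which is Example 1 of \citet{MS10}. The signs of the coefficients are absorbed into the $\x_j$.

\begin{assumption}
\label{ASS:Lognormal}
Eqn.\ (\ref{EQ:RC}) holds with $\sigma>0$, and $\beta_1,\dots,\beta_K$ are independent, non-constant lognormal variables. The outside good may be absent if $J\ge2$.
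\end{assumption}

Let $\varphi_k(\bb)=\bb^\top\x_k-\max_{i\ne k}\bb^\top\x_i$, the maximum being over all other alternatives. Call product $k$ \emph{exposed} if $\varphi_k(\bb)>0$ for some $\bb>\mathbf 0$. For instance, a product that strictly exceeds every other alternative in some coordinate of $\x$ is exposed.

\begin{theorem}
\label{THM:Lognormal}
Suppose Assumption \ref{ASS:Lognormal} holds and product $k$ is exposed. Then the simulators shadow every nondegenerate point of $\cZ(\{k\})$.
\end{theorem}

\begin{proof}
Let $Y_s=\varphi_k(\bb_s)^+/\alpha_s$, with largest values $Y_{(1)}\ge Y_{(2)}$. Let $\cC_k$ consist of the single draw attaining $Y_{(1)}$, and let $a$ be its price coefficient. Put $r=\sqrt{2\log S}$. With high probability all $(K+1)S$ underlying standard normal variables lie in $[-r,r]$. Then $\alpha_s$, $1/\alpha_s$, and $Y_s$ are at most $e^{Cr}$ for every draw, and $\alpha_{\min}=\min_s\alpha_s\ge\bar\alpha e^{-\sigma r}$. In particular $aS\to\infty$.

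\emph{The top draw is large.} The function $\varphi_k$ is continuous, positively homogeneous, and positive somewhere in the open orthant. Translating a fixed ball of values of $(\log\beta_i)_i$ along $(1,\dots,1)$ shows that $\Prob(\varphi_k(\bb)\ge e^z)\ge e^{-C(1+z^2)}$ for $z\ge0$. The event
\[
\nu\ge(1-\gamma)r\qquad\text{and}\qquad\varphi_k(\bb)\ge e^{(\sigma+1)\gamma r}
\]
thus has probability at least $S^{-(1-\gamma)^2-C\gamma^2-o(1)}$. Fix $\gamma>0$ so small that $(1-\gamma)^2+C\gamma^2<1$. With high probability some draw realizes this event, and then
\begin{equation}
\label{EQ:TopLarge}
\alpha_{\min}Y_{(1)}\ge e^{\gamma r}.
\end{equation}

\emph{The top draw is isolated.} Condition on everything except $\nu_s$. Draw $s$ is then the strict maximizer exactly when $\nu_s$ exceeds a threshold $z$. The normal hazard rate is at most $r+1$ on $(-\infty,r]$, so
\[
\Prob\big(z<\nu_s\le\min\{z+1/(\sigma r^2),\,r\}\big)\le\frac{r+1}{\sigma r^2}\,\Prob(\nu_s>z).
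\]
Taking expectations and summing over $s$ shows that $Y_{(2)}\le e^{-1/r^2}Y_{(1)}$ with high probability. In the same way, the inequality $\Prob(z<\nu_s<-T)\le\Phi(-T)\Prob(\nu_s>z)$ shows that $a=O_p(1)$.

\emph{No other draw buys $k$.} We now have $W_k=aY_{(1)}+O_p(1)$, which tends to infinity by Eqn.\ (\ref{EQ:TopLarge}). Uniformly on $\cR$,
\[
m_k=Y_{(1)}\big(1+O_p(W_k^{-1}\log W_k)\big)=Y_{(1)}\big(1+o_p(r^{-2})\big).
\]
Also $Y_{(1)}/r^2\ge e^{\gamma r}/(ar^2)\to\infty$. With high probability every other draw therefore satisfies
\[
\log P_{ks}\le u_{ks}-\max_{i\ne k}u_{is}\le C+\alpha_s\big(C+Y_{(2)}-m_k\big)\le C-\frac{e^{\gamma r}}{3r^2}.
\]
Thus $P_{ks}$ is smaller than every negative power of $S$, while $w_s\le e^{Cr}$. Hence $\Delta=o_p(1)$, and Proposition \ref{PROP:Trap} applies.
\end{proof}

\subsection{Normal Coefficients}
A lognormal price coefficient gives willingness to pay a heavy tail even when $\bb$ is normal. One might therefore expect the same behavior in that case. We show that it does not occur.

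\begin{assumption}
\label{ASS:Normal}
There is an outside good, Eqn.\ (\ref{EQ:RC}) holds with $\sigma\ge0$, and $\bb$ is multivariate normal.
\end{assumption}

We use two published results.
\begin{itemize}
\item[(F3)] If a Borel set has standard Gaussian measure $\Phi(z)$, then its $\varepsilon$-neighborhood has measure at least $\Phi(z+\varepsilon)$ \citep{Borell75}. For $z\le0$ this is at least $2\Phi(\varepsilon)\Phi(z)$, by log-concavity of $\Phi$.
\item[(F4)] Fix a class of sets of finite Vapnik--Chervonenkis dimension. With high probability, every set in the class with probability at least $(\log S)^2/S$ contains between half and twice its expected number of draws. This follows from the relative deviation inequalities in \citet[Theorem 5.1]{BBL05}.
\end{itemize}

\begin{theorem}
\label{THM:Normal}
Suppose Assumption \ref{ASS:Normal} holds. For each $\varepsilon>0$ there is $M$ such that $\Prob(\cZ_S\subset[0,M]^J)\ge1-\varepsilon$ for large $S$. If every point of $\cZ$ is nondegenerate, then $d_H(\cZ_S,\cZ)\to0$ in probability.
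\end{theorem}

\begin{proof}
After changing $\delta_j$ and $\x_j$ we may take $\bb$ to be standard normal. Suppose $\m\in\cZ_S$ has largest markup $\bar m>M$, where $M\ge2J\max_jc_j$. The sorted numbers $0,m_1,\dots,m_J$ have a gap of length at least $\bar m/J$. Let $\cU$ be the set of products above this gap, and put $P_\cU=\sum_{k\in\cU}P_k$ and $\tau=\alpha\bar m$. Markups are positive, so Eqn.\ (\ref{EQ:g}) gives
\[
\sum_{k\in\cU}g_k\le P_\cU-\sum_{k\in\cU}\sum_{i\notin\cU}P_kP_i(t_k-t_i)\le P_\cU-\frac{\tau}{J}P_\cU(1-P_\cU).
\]
Stationarity therefore implies
\begin{equation}
\label{EQ:Cut}
\sum_sP_{\cU s}\ge\frac VJ,\qquad\text{where}\quad V=\sum_s\tau_sP_{\cU s}(1-P_{\cU s})>0.
\end{equation}

Let $Y=\max_{k\in\cU}u_k-\max_{i\notin\cU}u_i$. It differs from the log-odds of $P_\cU$ by at most $\log(J+1)$. With $C$ depending only on the model,
\begin{equation}
\label{EQ:YBounds}
-C(1+\|\bb\|_2)-2\tau\le Y\le C(1+\|\bb\|_2)-\tau/(2J).
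\end{equation}
Moreover $Y$ is $C$-Lipschitz in $\bb$, and its slope in $\nu$ is at most $2\sigma\tau$ in absolute value.

We split the draws into three classes using a constant $T$. We show that each class contributes at most $V/(4J)$ to $\sum_sP_{\cU s}$ when first $T$, and then $M$, is taken large. The estimates hold simultaneously for all $\m$, with probability at least $1-\varepsilon$ for large $S$. They contradict Eqn.\ (\ref{EQ:Cut}).

\emph{Class 1: $\tau\ge2T$ and $Y\le2$.} Here $1-P_\cU\ge c$, so the contribution is at most $V/(2cT)$.

\emph{Class 2: $\tau\ge2T$ and $Y>2$.} Consider the sets of individuals
\[
\cE=\{\tau\ge T,\ Y>0\}\qquad\text{and}\qquad\cD=\{\tau\ge T,\ -1<Y\le0\}.
\]
In the coordinates $(\alpha,\bb)$ they are Boolean combinations of a bounded number of half-spaces. As $\m$ varies they therefore form a class of finite Vapnik--Chervonenkis dimension. For large $T$, Eqn.\ (\ref{EQ:YBounds}) shows that each section of $\cE$ at fixed $\alpha$ has Gaussian measure at most $1/2$. By (F3) and the Lipschitz bound, $\mu(\cD)\ge c\mu(\cE)$ with $c$ independent of $T$ and $\m$.

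Write $L=\log S$. We claim that, with high probability, $\mu(\cE)\ge L^3/S$ whenever Class 2 contains a draw. With high probability every draw has $\nu^2+\|\bb\|_2^2\le2L+C\log L$. A draw in Class 2 has $\tau\le C(1+\|\bb\|_2)$, by Eqn.\ (\ref{EQ:YBounds}). Move such a draw as follows.
\begin{itemize}
\item If $\|\bb\|_2\ge L^{1/4}$, move $\bb$ a distance $L^{-1/8}$ toward the origin.
\item If $\|\bb\|_2<L^{1/4}$ and $|\nu|\ge L^{1/2}$, move $\nu$ a distance $L^{-3/8}$ toward zero. In this case $\tau=O(L^{1/4})$.
\item Otherwise leave it in place.
\end{itemize}
For large $S$ the new point has $\nu^2+\|\bb\|_2^2\le2L-L^{1/8}/2$. The move changes $Y$ by $o(1)$ and $\tau$ by a factor $1+o(1)$, uniformly in $\m$. The same is true of any further move of length $1/L$, since $\tau=O(L^{1/2})$. The ball of radius $1/L$ about the new point thus lies in $\cE$. Its probability is at least $cL^{-K-1}\exp(L^{1/8}/4)/S$, which proves the claim.

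If Class 2 is nonempty, (F4) now applies to both $\cE$ and $\cD$. The number of draws in Class 2 is then at most a constant times the number in $\cD$. Each draw in $\cD$ adds at least $cT$ to $V$. Class 2 therefore contributes at most $CV/T$, with $C$ independent of $T$. Fix $T$ so that Classes 1 and 2 each contribute at most $V/(4J)$.

\emph{Class 3: $\tau<2T$.} If $\sigma=0$, this class is empty for large $M$. Otherwise it consists of the draws with $\nu_s>z$, where $z=\sigma^{-1}\log(\bar\alpha\bar m/(2T))$. Suppose it contains $n\ge1$ draws. The upper bound in (F2) gives $S\Phi(-z)\ge n/C$. Since $\Phi(1-z)/\Phi(-z)\to\infty$ as $z\to\infty$, we can make $S\Phi(1-z)$ an arbitrarily large multiple of $n$ by increasing $M$.

The sets $\{\nu>z-1,\ \|\bb\|_2\le1\}$ are nested and their probabilities vary continuously with $z$, so they are level sets of a single uniform variable. By the second part of (F2), the number of draws in such a set is also an arbitrarily large multiple of $n$. The same then holds for the draws with $z-1<\nu_s\le z$ and $\|\bb_s\|_2\le1$. These have $2T\le\tau_s\le2Te^\sigma$, so by Eqn.\ (\ref{EQ:YBounds}) each adds at least a constant $c(T)>0$ to $V$. For large $M$ we obtain $n\le V/(4J)$.

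This proves the first claim. Together with (F1) and Lemma \ref{LEM:Positive}, it shows that $\cZ$ is nonempty and that $\sup_{\m\in\cZ_S}d(\m,\cZ)\to0$ in probability. Conversely, $\cZ$ has a finite $\varepsilon$-net in the metric $d$, and under nondegeneracy each point of this net is shadowed.
\end{proof}

\section{Practical Considerations}
\label{SEC:Practice}

The spurious solutions constructed above solve the simulated markup equations exactly. By (S2) and (S3), they are attracting whenever the sub-market solution is, and pass the second-order test whenever it does. Each deleted product has a simulated choice probability of order $1/S$. At usual sample sizes this is far above the truncation level $10^{-10}$ suggested by \citet[Section 3.5.2]{MS10}. What distinguishes these solutions is that the sales of some product come almost entirely from a bounded number of draws. This can be read from the Logit probabilities already computed to evaluate $\bz$.

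Our results are asymptotic and concern stationary points and local equilibria. They do not say how often a solver started near cost will reach a spurious solution. They also do not cover quasi-random draws, or utilities nonlinear in price such as that of \citet{BLP95}.

\end{document}
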